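\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\gamma}
\newcommand{\one}{\mathbf{1}}

\title{A One-Inequality Convergence Proof for Generalized Second Order Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Second Order Value Iteration (G-SOVI) solves a smoothed and relaxed Bellman equation by the Newton-Raphson method. Kamanchi, Diddigi and Bhatnagar showed that it converges from every initial point and that the convergence is of second order. Existing proofs use a monotonicity argument for the first property and a separate curvature estimate for the second. In this work, we read off both from a single inequality between consecutive errors. The curvature estimate is replaced by the observation that lowering the arguments of a softmax cannot increase its denominator. The proof is self-contained, covers every admissible relaxation parameter, and gives explicit constants that do not depend on the numbers of states and actions.
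\end{abstract}

\section{Introduction}
The optimal value function of a discounted Markov Decision Process (MDP) is the solution of the Bellman equation \cite{bertsekas}. Once the maximum in this equation is replaced by a log-sum-exp function with parameter $N$, the equation can be solved by the Newton-Raphson method \cite{rust}. Kamanchi, Diddigi and Bhatnagar \cite{gsovi} combined this idea with successive relaxation \cite{reetz} to obtain G-SOVI. Their main result (Theorems 2 and 3 of \cite{gsovi}) is that, from any initial point, the iterates converge to the solution of the smoothed equation, with errors $e_n$ that satisfy $e_{n+1}\leq Ce_n^2$ for a constant $C$.

We give a simpler proof of this result. Let $\beta<1$ be the contraction factor of the relaxed operator. We show that, for $n\geq1$,
\begin{align*}
e_{n+1}\leq\beta\big((1-\rho_n)e_n+\rho_ne_{n+1}\big),\quad \rho_n=\exp(-Ne_n).
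\end{align*}
The right side is $\beta$ times an average of the old error and the new one, so the error contracts by the factor $\beta$, however large it is. The weight on the old error is at most $Ne_n$, so the convergence is of second order.

\section{Related Work And Our Contributions}
In \cite{gsovi}, global convergence is obtained by citing the Global Newton Theorem \cite{ortega}. The rate is then derived from three further estimates: a norm bound on the inverse Jacobian, a Lipschitz bound on the Jacobian (stated there without proof), and a bound on the Taylor remainder.

The shortest complete route that we know in the literature goes through policy iteration, which is identified with Newton's method in \cite{puterman}. A monotonicity argument gives global linear convergence; see \cite{geist,cen} for regularized MDPs. For soft policy iteration, quadratic convergence is proved in \cite{cen} under an assumption on the stationary distribution, and in \cite{li,liu} without it. The closest work is \cite{li}, whose algorithm with the entropy regularizer is G-SOVI without relaxation. It supplies the Lipschitz bound, using the $\ell_1$ strong convexity of negative entropy (Pinsker's inequality) and conjugate duality, and inserts it into the local analysis of Newton's method. One can instead bound the Hessian of log-sum-exp and apply Taylor's theorem. Either way, the rate needs an analysis of its own. Separate global and local arguments also appear in recent work on Hamilton--Jacobi equations \cite{gomes}.

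Our ingredients are not new individually. The ordering of the iterates and the tangent bound at the solution, \eqref{order} and \eqref{upper} below, belong to the classical theory \cite{ortega,puterman}. The absorption of the relaxation parameter into the transition weights and the statement of Lemma \ref{approx} are from \cite{gsovi}. The bound on ratios of softmax probabilities is familiar from the exponential mechanism \cite{mcsherry}, and a logarithmic form of it is used in \cite{cen}. In convex minimization, Newton's method has been analyzed by comparing Hessians multiplicatively in the semidefinite order \cite{bach,karimireddy}.

The step that we have not seen elsewhere is to apply the softmax ratio bound, entry by entry, to the nonnegative Newton increment. The usual proof of linear convergence discards the term containing this increment. Keeping a fraction $\rho_n$ of it makes the second analysis unnecessary. Our contributions are as follows:
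\begin{itemize}
\item We derive global and second order convergence of G-SOVI from one inequality. The proof uses no Newton convergence theorem, second derivative, Taylor remainder, Lipschitz bound on the Jacobian, or property of entropy.
\item We obtain explicit constants, together with the recursion $e_{n+1}\leq ke_n^2/(1+ke_n)$, which remains useful far from the solution.
\end{itemize}

\section{Background and Preliminaries}
Consider an MDP with finite state set $S$, finite action set $A$, transition probabilities $p(j|i,a)$, expected rewards $r(i,a)$ and discount factor $0\leq\g<1$. Its optimal value function and optimal Q-values satisfy
\begin{align}
V^*(i)&=\max_{a}Q^*(i,a),\nonumber\\
Q^*(i,a)&=r(i,a)+\g\sum_jp(j|i,a)V^*(j).\label{bellman}
\end{align}
As in \cite{gsovi}, fix a relaxation parameter $w$ with
\begin{align*}
0<w\leq w^*:=\frac{1}{1-\g\min_{i,a}p(i|i,a)}.
\end{align*}
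With $\delta_{ij}$ the Kronecker delta, define
\begin{align*}
m(j|i,a)&=w\g\,p(j|i,a)+(1-w)\delta_{ij},\\
\beta&=1-w(1-\g).
\end{align*}
The condition $w\leq w^*$ gives $m(i|i,a)\geq0$, and the other weights are clearly nonnegative. Also $\sum_jm(j|i,a)=\beta$, so $0\leq\beta<1$.

For $N>0$ and $x\in\R^A$, the log-sum-exp function and its partial derivatives, the softmax probabilities, are
\begin{align}
g_N(x)&=\frac1N\log\sum_b\exp(Nx_b),\nonumber\\
\sigma_b(x)&=\frac{\exp(Nx_b)}{\sum_c\exp(Nx_c)}.\label{softmax}
\end{align}
Inequalities between vectors or matrices are entrywise, $\|\cdot\|$ is the max-norm, and $\one$ is the vector of ones. We use the contraction mapping theorem: a map of $\R^d$ into itself with Lipschitz constant less than $1$ in some norm has exactly one fixed point.

\section{The Algorithm}
The smoothed and relaxed Bellman operator of \cite{gsovi} acts on $\R^{S\times A}$. In our notation, it and its Jacobian are
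\begin{gather*}
(UQ)(i,a)=wr(i,a)+\sum_jm(j|i,a)\,g_N\big(Q(j,\cdot)\big),\\
J(Q)\big((i,a),(j,b)\big)=m(j|i,a)\,\sigma_b\big(Q(j,\cdot)\big).
\end{gather*}
Thus $J(Q)$ is nonnegative and each of its rows sums to $\beta$. In particular, $\|J(Q)X\|\leq\beta\|X\|$ for every $X$.

G-SOVI is the Newton-Raphson method for $Q-UQ=0$. From an arbitrary $Q_0$, and with $J_n=J(Q_n)$, it computes $Q_{n+1}=Q_n-(I-J_n)^{-1}(Q_n-UQ_n)$. Equivalently,
\begin{align}\label{newton}
Q_{n+1}=UQ_n+J_n(Q_{n+1}-Q_n).
\end{align}

\begin{remark}
The pseudocode in \cite{gsovi} shows the term $1-w$ only on the diagonal of $J(Q)$. In the Jacobian of $U$ it occurs whenever $j=i$. The Jacobian is the matrix used in the proofs of \cite{gsovi}, and we use it too.
\end{remark}

\section{Convergence Analysis}
We begin with the two properties of $U$ that drive the proof.

\begin{lemma}\label{basic}
Let $P,Q\in\R^{S\times A}$.
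\begin{itemize}
\item[(a)] $UP\geq UQ+J(Q)(P-Q)$.
\item[(b)] If $Q\leq P$, then $J(Q)\geq\exp(-N\|P-Q\|)\,J(P)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $j$ and let $x=Q(j,\cdot)$, $y=P(j,\cdot)$. By concavity of the logarithm,
\begin{align*}
g_N(y)-g_N(x)&=\frac1N\log\sum_b\sigma_b(x)\exp\big(N(y_b-x_b)\big)\\
&\geq\sum_b\sigma_b(x)(y_b-x_b).
\end{align*}
Multiplying by $m(j|i,a)$ and summing over $j$ gives (a). For (b), passing from $y$ to $x\leq y$ multiplies the numerator in \eqref{softmax} by at least $\exp(-N\|P-Q\|)$ and does not increase the denominator.
\end{proof}

The next lemma shows that the solution and the iterates are well defined.

\begin{lemma}\label{wellposed}
The operator $U$ is a $\beta$-contraction, and so has a unique fixed point $Q'$. For every $Q$, $(I-J(Q))X\geq0$ implies $X\geq0$, and $I-J(Q)$ is invertible.
\end{lemma}
\begin{proof}
Lemma \ref{basic}(a) gives $UQ-UP\leq\beta\|P-Q\|\one$, and the same holds with $P$ and $Q$ exchanged. If $X\geq J(Q)X$, then the least entry $t$ of $X$ satisfies $t\geq\beta t$, so $t\geq0$. Applying this to $\pm X$ shows that $I-J(Q)$ has trivial kernel.
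\end{proof}

The following bound relates $Q'$ to the original MDP. It is not used in the convergence proof.

\begin{lemma}\label{approx}
Let $Q_w(i,a)=wQ^*(i,a)+(1-w)V^*(i)$. Then $\max_aQ_w(i,a)=V^*(i)$ and
\begin{align*}
\|Q'-Q_w\|\leq\frac{\beta\log|A|}{Nw(1-\g)}.
\end{align*}
\end{lemma}
\begin{proof}
The first claim holds because $w>0$. By \eqref{bellman}, $Q_w$ therefore solves the relaxed Q-Bellman equation
\begin{align*}
Q_w(i,a)=wr(i,a)+\sum_jm(j|i,a)\max_bQ_w(j,b).
\end{align*}
As $0\leq g_N(x)-\max_bx_b\leq N^{-1}\log|A|$, we get
\begin{align*}
\|Q'-Q_w\|&\leq\|UQ'-UQ_w\|+\|UQ_w-Q_w\|\\
&\leq\beta\|Q'-Q_w\|+\beta N^{-1}\log|A|.
\end{align*}
Rearrange, using $1-\beta=w(1-\g)$.
\end{proof}

We now prove the main inequality. Write
\begin{align*}
E_n=Q'-Q_n,\qquad e_n=\|E_n\|,\qquad J_*=J(Q').
\end{align*}

\begin{theorem}\label{key}
Let $\rho_n=\exp(-Ne_n)$. For every $Q_0$ and every $n\geq1$,
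\begin{gather}
0\leq E_{n+1}\leq E_n,\label{order}\\
e_{n+1}\leq\beta\big((1-\rho_n)e_n+\rho_ne_{n+1}\big).\label{main}
\end{gather}
\end{theorem}
\begin{proof}
By Lemma \ref{basic}(a) and \eqref{newton}, for every $P$ and every $n\geq0$,
\begin{align*}
UP-Q_{n+1}\geq J_n(P-Q_{n+1}).
\end{align*}
Taking $P=Q'$ gives $E_{n+1}\geq0$, by Lemma \ref{wellposed}. Taking $P=Q_{n+1}$ gives $UQ_{n+1}\geq Q_{n+1}$. Hence, for $n\geq1$, we have $(I-J_n)(Q_{n+1}-Q_n)=UQ_n-Q_n\geq0$, and Lemma \ref{wellposed} yields \eqref{order}.

Lemma \ref{basic}(a) also gives $UQ_n\geq Q'-J_*E_n$. So, by \eqref{newton},
\begin{align}\label{upper}
E_{n+1}\leq J_*E_n-J_n(E_n-E_{n+1}),\qquad n\geq0.
\end{align}
For $n\geq1$ we have $E_n-E_{n+1}\geq0$, and $J_n\geq\rho_nJ_*$ by Lemma \ref{basic}(b), since $Q_n\leq Q'$. We may therefore replace $J_n$ by $\rho_nJ_*$ in \eqref{upper}:
\begin{align*}
0\leq E_{n+1}\leq J_*\big((1-\rho_n)E_n+\rho_nE_{n+1}\big).
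\end{align*}
Taking norms gives \eqref{main}.
\end{proof}

\begin{theorem}[Global convergence]\label{global}
For every $Q_0$, the G-SOVI iterates converge to $Q'$, with $e_{n+1}\leq\beta e_n$ for $n\geq1$.
\end{theorem}
\begin{proof}
By \eqref{order}, $e_{n+1}\leq e_n$. Use this on the right side of \eqref{main}.
\end{proof}

\begin{theorem}[Second order convergence]\label{second}
Let $k=\beta N/(w(1-\g))$. For every $Q_0$, we have $e_{n+1}\leq ke_n^2$ for $n\geq1$, and $e_1\leq4ke_0^2$.
\end{theorem}
\begin{proof}
Since $1-\rho_n\leq Ne_n$ and $\rho_n\leq1$, \eqref{main} gives $e_{n+1}\leq\beta Ne_n^2+\beta e_{n+1}$. This is the claim for $n\geq1$.

The initial step does not affect the order of convergence, but the estimate in \cite{gsovi} includes it, so we treat it as well. Put $X=E_0+e_0\one$, so that $0\leq X\leq2e_0\one$. A constant shift does not change $\sigma$, so $J_0=J(Q'-X)$, and Lemma \ref{basic}(b) gives $J_*-J_0\leq2Ne_0J_*$. As $(J_*-J_0)\one=0$, \eqref{upper} becomes
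\begin{align*}
E_1\leq J_0E_1+(J_*-J_0)X\leq(\beta e_1+4\beta Ne_0^2)\one.
\end{align*}
Since $E_1\geq0$, it follows that $e_1\leq4ke_0^2$.
\end{proof}

\begin{remark}
The constant in \cite{gsovi} is $3L/(2w(1-\g))$, where $L$ is an unspecified Lipschitz constant of $J$. That form of the result also follows. For any such $L$ and all $n\geq0$, \eqref{upper} gives $e_{n+1}\leq\beta e_{n+1}+Le_n^2$, that is, $e_{n+1}\leq Le_n^2/(w(1-\g))$. We do not claim that the numerical factors in Theorem \ref{second} are the best possible.
\end{remark}

\begin{remark}
Inequality \eqref{main} says more than the two rates. Subtracting $\beta e_{n+1}$ from both sides and using $1-\rho_n\leq Ne_n$ gives $e_{n+1}\leq ke_n(e_n-e_{n+1})$, or
\begin{align*}
e_{n+1}\leq\frac{ke_n^2}{1+ke_n},\qquad n\geq1.
\end{align*}
When $ke_n=1$, for example, the error is at least halved. There, Theorems \ref{global} and \ref{second} guarantee only the factor $\beta$, which may be close to $1$.
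\end{remark}

\section{Conclusion}
We have proved the global and second order convergence of G-SOVI for every initial point, every $N>0$ and every $0<w\leq w^*$. After one step the iterates increase towards the solution, and the Jacobian at each iterate dominates a known fraction of the Jacobian at the solution. These two facts give inequality \eqref{main}, from which both convergence statements follow directly.

\end{document}
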